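# On the Combinatorial Factor in the Noise Analysis of Simultaneous Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines simultaneous orthogonal matching pursuit (SOMP) with unit-norm atoms and $K$ channels corrupted by Gaussian noise. Determe, Louveaux, Jacques and Horlin bounded the probability of an error within $s+1$ iterations. They assumed that the noiseless algorithm decides correctly, with a given margin, from every correct partial support. Their bound is proportional to the number $\mathcal C_s$ of these supports, although a run visits only $s+1$ of them.

We show that, under this hypothesis, the combinatorial factor cannot be removed, even for $K=1$. At the price of a noise floor larger by a constant factor, $\mathcal C_s$ can be replaced by $2\sqrt{\mathcal C_s}$, but by no smaller power. We determine the worst-case error exponent exactly when $s$, $K$ and the ratio of the support size to $s$ tend to infinity, provided that the noise floor and the logarithm of the number of atoms are negligible. The critical margin is then half the one previously required.

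The extremal matrices are ill conditioned. A second example has orthonormal correct atoms and noise in one of many channels. For that noise profile and a small restricted isometry constant $\delta$ with $\delta^2N\gg\log N$, the critical margin for recovering $N$ atoms is shown to be of order $\delta\sqrt N$.

## 1 Introduction

Greedy algorithms are a standard tool for recovering sparse signals from noisy linear measurements. Their analysis is complicated by the fact that every iteration reuses the same noise. The atoms selected so far depend on that noise, so the residual is not a Gaussian vector with a fixed projector applied to it.

Determe, Louveaux, Jacques and Horlin [1] deal with this dependence for SOMP through a union bound over all correct partial supports. They regard the resulting factor as a weakness of the method and note that no better treatment was available. This factor is the reason why their sufficient number of channels grows linearly with the number of iterations. We determine how much of it reflects the behavior of the algorithm.

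### 1.1 Objective and signal model

The observations are
$$Y=\Phi X+E\in\mathbb R^{m\times K}.$$
The columns $\phi_j$ of $\Phi\in\mathbb R^{m\times n}$, called atoms, have unit $\ell_2$ norm. The nonzero rows of the deterministic matrix $X$ are indexed by $\mathcal S$, and $N:=|\mathcal S|<n$. The atoms indexed by $\mathcal S$ are called correct. A pair $(\Phi,X)$ is called an instance.

The columns of $E$ are independent, with the $k$-th distributed as $\mathcal N(0,\sigma_k^2I)$. Since SOMP is invariant under scaling of $Y$, **we normalize $\|\sigma\|_2=1$ throughout**. For $0\le s<N$, define
$$\mathcal C_s:=\sum_{t=0}^s\binom Nt,\qquad H:=\log\mathcal C_s,\qquad F:=\sqrt{2/\pi}\,\|\sigma\|_1 .$$

Let $P_{\rm fail}$ be the probability that SOMP selects an incorrect atom during iterations $0,\dots,s$. If the noiseless decisions have margin $G>F$, in the sense of Section 2, then [1, Theorem 3] gives
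$$P_{\rm fail}\le n\,\mathcal C_s\exp\left[-\tfrac18(G-F)^2\right].\tag{1}$$
Our objective is to find the best bound that follows from the same hypothesis.

### 1.2 Detailed contribution

Write $G=\rho\sqrt{2H}$ with $\rho$ fixed. Suppose that $s$, $N/s$ and $K$ tend to infinity, with $\|\sigma\|_1=o(\sqrt H)$. Let $p^\star$ be the supremum of $P_{\rm fail}$ over the instances with margin $G$ and $n\le2N$. Our main result is
$$p^\star\to1\quad\text{if }\rho<1,\qquad\qquad p^\star=\mathcal C_s^{-\frac14(\rho-1/\rho)^2+o(1)}\quad\text{if }\rho\ge1.\tag{2}$$
In comparison, (1) is informative only for $\rho>2$. We also obtain the following conclusions.

- For the Gaussian exponent $1/8$, the optimal power of $\mathcal C_s$ is $1/2$, if the floor $F$ may be changed by a constant factor.
- For each fixed $K$, including $K=1$, full support recovery can fail with probability tending to one at a margin of order $\sqrt N$. One incorrect atom suffices.
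- With equal noise variances, high effective signal-to-noise ratio (SNR) and $1\ll s\ll N$, the number of channels required by (1) can be divided by four asymptotically, and by no more.
- For a restricted isometry constant $\delta$, the term $\sqrt H$ in the sufficient margin becomes $O(\delta\sqrt H)$. This order is attained for full support recovery when $\delta\le1/30$, $\delta^2N\gg\log N$, $K\ge600\delta^2N$ and one channel carries the noise.

The lower bounds concern the hypothesis of [1, Theorem 3] in its general form, where the margin may depend on the signal. Our examples violate the exact recovery condition (ERC) $\|\Phi_{\mathcal S}^+\Phi_{\overline{\mathcal S}}\|_{1\to1}<1$. They do not exclude better bounds for the more restrictive, signal-independent choices of parameters also discussed in [1].

### 1.3 Related work

SOMP is described in [3]. Noiseless guarantees based on the ERC [4] or on restricted isometry constants are discussed in [2]. Gribonval *et al.* [5] and Eldar and Rauhut [6] used a union bound over partial supports before [1], with randomness in the signal coefficients.

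For $K=1$, SOMP is orthogonal matching pursuit (OMP). If the coherence is below $1/(2N-1)$, Ben-Haim *et al.* [7] obtain Gaussian noise guarantees without a combinatorial factor. The closest lower bound known to us is due to Amiraz *et al.* [8], who show that a refinement of [7] is nearly tight. Their example fails at the first iteration, at the scale $\sqrt{\log n}$, so the dependence between projector and noise plays no role in it.

Zhang and Kim [9] treat SOMP with an $\ell_2$ metric under the same coherence condition, using the spectral norm of the noise. Fletcher and Rangan [10] handle dependence between iterations for random measurement matrices. These results do not decide whether $\mathcal C_s$ is needed in (1).

Our examples exploit selection bias, a familiar effect in statistics [11, 12]. In particular, $\sqrt{2H}$ is the usual scale of the bias caused by choosing among $e^H$ standard Gaussian statistics. The difficulty here is to make SOMP accumulate this bias while its noiseless decisions remain reliable on *every* correct partial support. The matrix in Section 6 consists of orthonormal atoms and one additional atom, a form also used by Mo and Shen [13].

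### 1.4 Outline

Section 2 defines SOMP and the margin. Section 3 collects the prerequisites. Sections 4 and 5 give the upper and lower bounds, and Section 6 treats well-conditioned matrices. The proofs follow the conclusion, in the Appendix.

### 1.5 Conventions

Logarithms are natural, $t_+:=\max(t,0)$, and $\mathbf 1\in\mathbb R^K$ is the all-ones vector. The vector of noise variances is $\nu:=(\sigma_k^2)_{k}$, so that $\|\nu\|_1=1$. The orthogonal projector onto the orthogonal complement of the atoms indexed by $T$ is $Q_T$. When convenient, an atom serves as its own index. In asymptotic statements, all parameters not declared fixed may vary with $N$.

## 2 Simultaneous orthogonal matching pursuit

SOMP starts from $T=\emptyset$. At each iteration $t=0,1,\dots$, it adds to $T$ an index $j$ that maximizes the metric $\|Y^{\mathsf T}Q_T\phi_j\|_1$. Ties may be broken arbitrarily.

The noiseless correlations, and the best noiseless metrics of correct and incorrect atoms, are
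$$c_j(T):=(\Phi X)^{\mathsf T}Q_T\phi_j,\qquad \gamma_c(T):=\max_{j\in\mathcal S}\|c_j(T)\|_1,\qquad \gamma_i(T):=\max_{j\notin\mathcal S}\|c_j(T)\|_1 .$$

An instance has **margin** $G>0$ if there are $\Gamma>1$ and $\gamma_0>0$ with $(1-1/\Gamma)\gamma_0\ge G$ such that
$$\gamma_c(T)\ge\Gamma\gamma_i(T)\quad\text{and}\quad\gamma_c(T)\ge\gamma_0\qquad\text{for all }T\subseteq\mathcal S,\ |T|\le s.\tag{3}$$
These are the two inequalities assumed in [1], where $\gamma_0$ is written as a product $\psi\tau_X$.

The margin is **uniform** if (3) holds for every $T\subsetneq\mathcal S$. Noiseless SOMP then recovers the entire support from any correct initialization. All our examples have a uniform margin.

## 3 Technical prerequisites

### 3.1 Restricted isometry constants

The restricted isometry constant (RIC) $\delta_k$ is the smallest $\delta$ such that the Gram matrix of any $k$ atoms has its spectrum in $[1-\delta,1+\delta]$. If $\delta_{s+1}\le\delta<1$, then
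$$\|Q_T\phi_j\|_2^2\ge1-\delta^2\qquad(|T|\le s,\ j\notin T).\tag{4}$$
This is a known consequence of the Kantorovich inequality. Indeed, the Gram matrix $\Sigma$ of $T\cup\{j\}$ satisfies $(1-\delta^2)\Sigma^{-1}\preceq2I-\Sigma$, and $(\Sigma^{-1})_{jj}=\|Q_T\phi_j\|_2^{-2}$.

### 3.2 Lipschitz functions

If $g$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then, for $t\ge0$,
$$\mathbb E\,e^{t(f(g)-\mathbb Ef(g))}\le e^{t^2/2},\qquad \mathbb P[f(g)-\mathbb Ef(g)\ge t]\le e^{-t^2/2};\tag{5}$$
see [14, Theorems 5.5 and 5.6].

If $0\preceq\Sigma\preceq\operatorname{diag}(\nu)$, the function
$$g\mapsto\|\Sigma^{1/2}g\|_1=\max_{u\in\{\pm1\}^K}\langle\Sigma^{1/2}u,g\rangle$$
is $1$-Lipschitz and has mean at most $F$. This applies to $\|E^{\mathsf T}u\|_1$ for every fixed $u$ with $\|u\|_2\le1$. The mean equals $F$ when $\|u\|_2=1$.

## 4 Upper bounds on the probability of SOMP failing

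For a fixed atom $\phi$, all the vectors $Q_T\phi$ lie on the sphere with center $\phi/2$ and radius $1/2$. The noise along $\phi$ is the same for every $T$. A union bound is therefore needed only for the components orthogonal to $\phi$, which have length at most $1/2$.

**Theorem 1.** *Consider an instance with margin $G$, and assume that $z:=G-2\|\sigma\|_1>0$.*

*(a) We have $P_{\rm fail}\le2n\sqrt{\mathcal C_s}\,e^{-z^2/8}$. More precisely, if $z^2\ge2H$, then*
$$P_{\rm fail}\le2n\exp\left[-\frac18\left(z-\frac{2H}{z}\right)^2\right].$$

*(b) If $\delta_{s+1}\le\delta<1$ and $z>2\delta\sqrt{2H}$, then*
$$P_{\rm fail}\le2n\exp\left[-\frac{(z-2\delta\sqrt{2H})^2}{8(1+\delta)^2}\right].$$

The floor $2\|\sigma\|_1$ exceeds $F$, so (1) can be preferable when the margin is close to the floor.

## 5 Lower bounds on the probability of SOMP failing

### 5.1 Accumulating selection bias

Our instance makes SOMP work through $R$ batches of correct atoms. In each batch, it chooses $B$ atoms from a pool of $J$ whose noiseless metrics are equal. The noise thus decides which atoms are chosen. Two further selections remove the signal of the batch exactly, but leave a bias in the residual noise.

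After the last batch, the accumulated bias raises the metric of the incorrect atom. When $K\ge2$, it also lowers the metric of the best correct atom. The efficiency of the construction is measured by
$$\kappa:=\max\left\{\tfrac12,\ 1-\min_k\sigma_k^2\right\}\ \ge\ \max\left\{\tfrac12,\ 1-\tfrac1K\right\}.$$

Let $\mu_{B,J}$ be the expected average of the $B$ largest among $J$ independent standard Gaussian variables.

**Lemma 1.** *Let $K$ and $\sigma$ be arbitrary, $\theta\in[1/2,1)$ and $a\ge0$. Let $B,J,R,N$ be integers with*
$$1\le B<J,\qquad R>\frac{B\theta}{1-\theta}+2,\qquad N\ge R(J+2)+3.$$
*Set*
$$L:=\sqrt{RB}\,\mu_{B,J},\qquad b:=\theta a+\sqrt{\theta(1-\theta)}\,L,\qquad Z:=\|\sigma\|_1+2\sqrt{\log N}.$$
*For every $0<G<2\kappa b-9Z$, there is an instance with $n=N+1$ and uniform margin $G$ on which SOMP selects the incorrect atom at iteration $R(B+2)$ with probability at least*
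$$(1-3/N)\,\mathbb P[\,|g-a|\le Z\,],\qquad g\sim\mathcal N(0,1).$$

The two terms of $b$ have different origins. The term containing $L$ is the selection bias, which is present for typical noise. The term containing $a$ requires a deviation of one Gaussian variable. Optimizing their balance gives the following result.

**Theorem 2.** *Let $N\to\infty$, let $K\ge1$ and $\sigma$ satisfy $\|\sigma\|_1=o(\sqrt H)$, and fix $\rho>0$.*

*(a) If $s\to\infty$ and $N/s\to\infty$, there are instances with $n=N+1$ and uniform margin $\kappa\rho\sqrt{2H}$ such that*
$$P_{\rm fail}\to1\quad\text{if }\rho<1,\qquad\qquad P_{\rm fail}\ge\mathcal C_s^{-\frac14(\rho-1/\rho)^2-o(1)}\quad\text{if }\rho\ge1.$$

*(b) If $s=N-1$ and $\rho<1$, there are instances with $n=N+1$ and uniform margin $\kappa\rho\sqrt{N/\pi}$ such that $P_{\rm fail}\to1$.*

For the instances in (b), one iteration started from any *fixed* correct partial support fails with probability $e^{-\Omega(N)}$, by (5). The actual run nevertheless fails with probability tending to one. Hence no bound of the form $\operatorname{poly}(n)\exp[-c(G-F)^2]$, with $c>0$, follows from (3), even for OMP.

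### 5.2 The worst-case error exponent

**Corollary 1.** *If $s$, $N/s$ and $K$ tend to infinity and $\|\sigma\|_1=o(\sqrt H)$, then (2) holds for every fixed $\rho>0$. Consequently, there are no constants $C>0$ and $c<1/2$ such that*
$$P_{\rm fail}\le Cn^C\,\mathcal C_s^{\,c}\exp\left[-\tfrac18(G-C\|\sigma\|_1)_+^2\right]$$
*holds for all instances with margin $G$.*

Since $\|\sigma\|_1\le\sqrt K$, every noise profile is covered when $1\ll K\ll H$.

### 5.3 The number of channels

Define the effective SNR above the floor by $\xi:=(G-F)/\sqrt K$. This is the parameter $\xi$ of [1], with its ingredients evaluated at the given value of $K$. When $\log n=o(H)$, bound (1) requires about $8H/\xi^2$ channels.

**Corollary 2.** *Assume equal noise variances, fix $\xi>0$, and consider instances with margin $F+\xi\sqrt K$. Let $s\to\infty$.*

*(a) If $\xi>2$, $\log n=o(H)$ and $K\ge2H/(\xi-2)^2$, then $P_{\rm fail}\to0$.*

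*(b) If $N/s\to\infty$ and $K=\lfloor2H/(\xi+10)^2\rfloor$, there are such instances with $n=N+1$ and $P_{\rm fail}\to1$. The same holds if $s=N-1$ and $K=\lfloor N/(\pi(\xi+10)^2)\rfloor$.*

In both regimes of (b), the order $s\log(2eN/s)$ obtained in [1] is therefore optimal at every fixed $\xi$. For $1\ll s\ll N$, the optimal coefficient of $H/\xi^2$ tends to $2$ as $\xi\to\infty$.

## 6 A lower bound for well-conditioned matrices

The instances of Lemma 1 contain nearly parallel atoms and very large coefficients. The next result shows that selection bias can cause failure without either feature, provided that there are many channels and the noise is concentrated in one of them.

**Theorem 3.** *Let $N\to\infty$, $s=N-1$ and $\sigma=(1,0,\dots,0)^{\mathsf T}$. Assume that*
$$0<\delta\le\tfrac1{30},\qquad \delta^2N/\log N\to\infty,\qquad K\ge600\,\delta^2N.$$
*For all large $N$, there are instances with $n=N+1$ and the following properties.*

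- *The correct atoms are orthonormal, and all RICs are at most $\delta$.*
- *The $\ell_1$ norms of the nonzero rows of $X$ differ by less than $2\%$.*
- *The instance has uniform margin $\delta\sqrt N/10$, with $\Gamma=23/21$ and $\gamma_0=\min_{j\in\mathcal S}\sum_k|X_{j,k}|$.*
- *$P_{\rm fail}\to1$.*

Since $H\le N\log2$, Theorem 1(b) shows that a margin of $3\delta\sqrt N$ gives $P_{\rm fail}\to0$ for the same parameters. The critical margin is thus of order $\delta\sqrt N$. In particular, a fixed positive RIC, however small, does not permit a prefactor $e^{o(N)}$ in (1).

All our examples can be made underdetermined, as explained in Appendix A.5.

## 7 Conclusion

Under the margin hypothesis of [1], the dependence between the selected support and the noise has a cost governed by $\log\mathcal C_s$. In the regime of Corollary 1, we have found both the critical margin and the entire worst-case error exponent. For full support recovery, we have found the order of the critical margin.

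Our results do not determine the sharp constants for fixed $K$ or for $s=N-1$. They also leave open whether Theorem 3 has an analogue with equal noise variances.

## Appendix: Technical proofs

### A.1 Proof of Theorem 1

At the first error, the current support $T$ satisfies $T\subseteq\mathcal S$ and $|T|\le s$. Hence $\gamma_c(T)-\gamma_i(T)\ge G$. Compare the selected atom with an atom attaining $\gamma_c(T)$. Neither belongs to $T$, and by the triangle inequality one of them satisfies
$$\|E^{\mathsf T}Q_T\phi_j\|_1\ge G/2.\tag{6}$$
We fix $j$ and bound the probability that (6) holds for some such $T\not\ni j$. A union bound over $j$ then gives the factor $n$.

Put $\theta_T:=\|Q_T\phi_j\|_2^2=\langle\phi_j,Q_T\phi_j\rangle$. Then
$$Q_T\phi_j=\theta_T\phi_j+\sqrt{\theta_T(1-\theta_T)}\,w_T,\qquad w_T\perp\phi_j,\quad\|w_T\|_2\le1.$$
The variables
$$U:=\|E^{\mathsf T}\phi_j\|_1-F,\qquad W:=\max_T\left(\|E^{\mathsf T}w_T\|_1-F\right)_+$$
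are independent. By (5), $\mathbb Ee^{tU}\le e^{t^2/2}$ and $\mathbb P[W\ge t]\le e^{H-t^2/2}$ for $t>0$.

Since $\big(\theta_T+\sqrt{\theta_T(1-\theta_T)}\big)F\le\frac{1+\sqrt2}{2}F\le\|\sigma\|_1$, inequality (6) implies
$$\theta_TU+\sqrt{\theta_T(1-\theta_T)}\,W\ge z/2.\tag{7}$$

*Part (a).* We have $(\theta_T-\frac12)^2+\theta_T(1-\theta_T)=\frac14$. By the Cauchy–Schwarz inequality, (7) gives $U+\sqrt{U^2+W^2}\ge z$. It follows that $2zU+W^2\ge z^2$: square if $U\le z$, and the case $U>z$ is immediate.

Suppose that $z^2\ge2H$. Set $t:=z/2-H/z\in[0,z/2]$ and $V:=(W^2/2-H)_+$. The preceding event implies $U+V/z\ge t$. Moreover, $\mathbb P[V>y]\le e^{-y}$ for $y>0$, so $\mathbb Ee^{V/2}\le2$. Markov's inequality and independence give
$$\mathbb P[U+V/z\ge t]\le e^{-t^2}\,\mathbb Ee^{tU}\,\mathbb Ee^{tV/z}\le2e^{-t^2/2}.$$
This is the precise bound. The simpler one follows from $t^2/2\ge z^2/8-H/2$, and it is trivial when $z^2<2H$.

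*Part (b).* By (4), inequality (7) implies $U_++\delta W\ge z/2$. Let $t:=(z/2-\delta\sqrt{2H})/(1+\delta)>0$. Then $U\ge t$ or $W\ge\sqrt{2H}+t$. Each of these events has probability at most $e^{-t^2/2}$. ∎

### A.2 Proof of Lemma 1

**Step 1: two vectors in $\mathbb R^K$.** For $0<\varepsilon\le1/2$, set
$$D:=b/\varepsilon,\qquad\Lambda:=2\kappa(1-\varepsilon)b,\qquad\lambda:=\frac{D+9Z}{D+\Lambda}.$$
As $\varepsilon\to0$, we have $(1-\lambda)D\to2\kappa b-9Z$. Fix $\varepsilon$ such that $(1-\lambda)D>G$. In particular, $0<\lambda<1$.

We claim that there are $x,y\in\mathbb R^K$, with $y\ne0$, such that
$$\|tx+y\|_1\le\max\{t\|x\|_1,D\}\quad\text{for all }t\ge0,\tag{8}$$
$$\|x+b\nu\|_1\le D,\qquad\|x+b\nu+y\|_1\ge D+\Lambda.\tag{9}$$

If $K=1$, then $\kappa=1/2$, and we take $x=0$ and $y=D$.

If $K\ge2$, let $u$ be the coordinate vector of a channel $k$ with the smallest variance. Put $\nu':=\nu-\nu_ku$, so that $\|\nu'\|_1=\kappa$, and take
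$$x:=Du-b\nu,\qquad y:=(1-\varepsilon)b(\nu'+\kappa u).$$
Then (9) holds with equalities.

For $t\ge1-\varepsilon$, adding $y$ to $tx$ increases the absolute value of coordinate $k$ by $(1-\varepsilon)b\kappa$. It decreases the total absolute value of the other coordinates by the same amount. Thus $\|tx+y\|_1=t\|x\|_1$. For $0\le t\le1-\varepsilon$, convexity gives
$$\|tx+y\|_1\le\max\{2b,(1-\varepsilon)(D+b)\}\le D.$$
This proves (8).

Finally, write $y=\alpha w$ with $\alpha>0$ and $\|w\|_1=D$.

**Step 2: the instance.** Set
$$A:=\frac{B\theta}{1-\theta}\ge B,\qquad\zeta:=\frac{A}{(A+B-\frac12)\sqrt{A+2}}\in(0,1).$$
Take orthonormal vectors $e_0,q_0,f_0$ and $e_{r,i},v_r,q_r,f_r$, for $1\le r\le R$ and $1\le i\le J$. Let $\mathcal S'$ consist of the following $N-2$ atoms:

- the *pool atoms* $\phi_{r,i}:=(\sqrt A\,e_{r,i}+v_r+q_r)/\sqrt{A+2}$;
- the *closing atoms* $h_r^\pm:=\sqrt{1-\zeta^2}\,f_r\pm\zeta q_r$, for $1\le r\le R$;
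- the atom $v:=R^{-1/2}\sum_rv_r$;
- $N-R(J+2)-3$ orthonormal *padding atoms* in new directions.

These atoms are linearly independent. Each pool atom has its own direction $e_{r,i}$, and the remaining atoms are clearly independent.

Let $p$ be the sum of the atoms in $\mathcal S'$. For small $\eta>0$, set $d:=\eta p+\eta^2q_0$. The last two correct atoms and the incorrect atom are
$$\ell^\pm:=\sqrt{1-\|d\|_2^2}\,f_0\pm d,\qquad\phi_0:=\lambda(v+\alpha d)+\lambda'e_0,$$
where $\lambda'\in(0,1)$ makes $\phi_0$ a unit vector.

For a large parameter $M$, define the signal by
$$Y':=\theta^{-1}vx^{\mathsf T}-\sum_{r=1}^RM^{R+1-r}q_r\mathbf 1^{\mathsf T},\qquad\Phi X:=Y'+\eta^{-2}q_0w^{\mathsf T}.$$
Its columns lie in the span of the correct atoms, because
$$q_r=\frac{h_r^+-h_r^-}{2\zeta}\quad(r\ge1),\qquad q_0=\frac{\ell^+-\ell^-}{2\eta^2}-\frac p\eta.$$
For fixed $M$, the rows of $X$ indexed by $\mathcal S'$ equal $-\eta^{-3}w^{\mathsf T}+O(1)$. The other two correct rows equal $\pm\eta^{-4}w^{\mathsf T}/2$. Hence the support has exactly $N$ elements when $\eta$ is small.

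**Step 3: the uniform margin.** Fix $\lambda_1\in(\lambda,1)$ and $\gamma_0<D$ with $(1-\lambda_1)\gamma_0\ge G$. We prove (3) for every $T\subsetneq\mathcal S$, with $\Gamma=1/\lambda_1$, by choosing first $M$ large and then $\eta$ small.

For $T'\subseteq\mathcal S'$, put $c'_j:=Y'^{\mathsf T}Q_{T'}\phi_j$ and $\gamma':=\max_{j\in\mathcal S'}\|c'_j\|_1$. We claim that, for all large $M$ and all $T'$,
$$\lambda\|c'_v+y\|_1<\lambda_1\max\{\gamma',D\}.\tag{10}$$

If $Q_{T'}q_r=0$ for all $r\ge1$, then $c'_v=\theta^{-1}\|Q_{T'}v\|_2^2\,x$, and (10) follows from (8).

Otherwise, let $r\ge1$ be the first index with $Q_{T'}q_r\ne0$. Then
$$\frac{c'_{h_r^+}-c'_{h_r^-}}{2\zeta}=-M^{R+1-r}\|Q_{T'}q_r\|_2^2\,\mathbf 1+O(M^{R-r}).$$
Thus $\gamma'\to\infty$ as $M\to\infty$, and (10) follows from $\|c'_v+y\|_1\le\gamma'+\|y\|_1$. There are finitely many sets $T'$, so the claim holds.

Now fix such an $M$, and let $T\subsetneq\mathcal S$ and $T':=T\cap\mathcal S'$. The definition of $\phi_0$ gives
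$$c_0(T)=\lambda\left(c_v(T)+\alpha(\Phi X)^{\mathsf T}Q_Td\right).\tag{11}$$

*Suppose that $T$ contains at most one of $\ell^\pm$.* As $\eta\to0$,
$$c_j(T)=c'_j+O(\eta)\quad(j\in\mathcal S'),\qquad(\Phi X)^{\mathsf T}Q_Td=w+O(\eta).\tag{12}$$
If $T=T'$, this is immediate, since $q_0$ is orthogonal to the atoms in $\mathcal S'$. If $T=T'\cup\{\ell^\pm\}$, put $\tilde\ell:=Q_{T'}\ell^\pm=f_0+O(\eta)$. Then $Q_T=Q_{T'}-\tilde\ell\tilde\ell^{\mathsf T}/\|\tilde\ell\|_2^2$. The rank-one correction contributes $O(\eta)$ to (12), because $(\Phi X)^{\mathsf T}\tilde\ell=\pm w+O(\eta)$, while $\langle\tilde\ell,\phi_j\rangle$ and $\langle\tilde\ell,d\rangle$ are $O(\eta)$.

An unselected atom among $\ell^\pm$ has noiseless metric $D+O(\eta)$ when $T=T'$. Otherwise its metric is $2D+O(\eta)$, since $\ell^+-\ell^-=2d$. Therefore
$$\gamma_c(T)\ge\max\{\gamma',D\}-O(\eta),\qquad\gamma_i(T)=\lambda\|c'_v+y\|_1+O(\eta).$$
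By (10), both inequalities in (3) hold for small $\eta$.

*Suppose that $T$ contains both $\ell^\pm$.* Then $Q_Td=0$, so (11) gives $\gamma_i(T)\le\lambda\gamma_c(T)$. Since $T'\ne\mathcal S'$, linear independence gives $\tilde p:=Q_{T'}p\ne0$. We have
$$Q_Tp=\tilde p-\frac{\|\tilde p\|_2^2}{\|\tilde p\|_2^2+\eta^2}(\tilde p+\eta q_0),$$
and hence
$$\sum_{j\in\mathcal S'}c_j(T)=(\Phi X)^{\mathsf T}Q_Tp=-\eta^{-1}w+O(1).$$
Thus $\gamma_c(T)\to\infty$ as $\eta\to0$, which proves (3) in this case too.

For each large $M$, we now fix $\eta=\eta(M)\le1/M$ so small that all the preceding conclusions hold and the errors in (12) have norm at most $1/M$. This choice does not depend on the noise.

**Step 4: the path of SOMP.** For a vector $u$, put $g(u):=\mathbf 1^{\mathsf T}E^{\mathsf T}u$. Fix a realization of $E$ for which the values $g(e_{r,i})$ are distinct. Let $I_r$ index the $B$ smallest of them in batch $r$.

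We show that, for all large $M$, SOMP processes the batches in order. In batch $r$, it selects the pool atoms indexed by $I_r$ and then both closing atoms.

Assume that the earlier batches have been processed in this way and that a set $I$ of $t\le B$ pool atoms of batch $r$ has been selected. Then $Q_Tq_{r'}=0$ for $1\le r'<r$. Since different batches are orthogonal,
$$\tilde q:=Q_Tq_r=q_r-\frac1{A+2t}\sum_{i\in I}(\sqrt A\,e_{r,i}+v_r+q_r).$$

Divide the noisy metrics by $KM^{R+1-r}/(A+2t)$. Taking inner products with $\tilde q$ and using (11)–(12), we obtain the following limits as $M\to\infty$.

| Atom | Limit of the normalized metric |
|---|---|
| Unselected pool atom of batch $r$ | $A/\sqrt{A+2}$ |
| $h_r^\pm$ | $\zeta(A+t)$ |
| $v$ | $t/\sqrt R$ |
| $\phi_0$ | $\lambda t/\sqrt R$ |
| Any other atom | $0$ |

Since $t\le A$ and $R>A+2$, the first value exceeds the third and fourth. By the choice of $\zeta$, the first exceeds the second when $t<B$, and the second exceeds the first when $t=B$.

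For $t<B$, the noisy correlation of an unselected pool atom of batch $r$ is a common vector plus $\sqrt{A/(A+2)}\,E^{\mathsf T}e_{r,i}$. All its entries are negative for large $M$. SOMP therefore selects the atom with the smallest remaining $g(e_{r,i})$.

For $t=B$, SOMP selects a closing atom $h$. The residual of $q_r$ then becomes $\chi\tilde q+\chi'f_r$ for some scalar $\chi'$, where
$$\chi=\frac{1-\zeta^2}{1-\zeta^2+\zeta^2\|\tilde q\|_2^2}>0.$$
All limits outside the second row of the table are multiplied by $\chi$. The new residual is orthogonal to $h$, and $h_r^+-h_r^-=2\zeta q_r$. The limit for the other closing atom is therefore $2\chi\zeta(A+B)$, so that atom is selected next. This completes the induction.

**Step 5: the accumulated bias.** Let $Q$ be the residual projector after these $R(B+2)$ selections. It annihilates $q_r$ and $f_r$ for $r\ge1$. Since $\theta=A/(A+B)$,
$$Qv_r=\theta v_r-\frac{\sqrt A}{A+B}\sum_{i\in I_r}e_{r,i},\qquad Qv=\theta v-\sqrt{\theta(1-\theta)}\,\bar e,\tag{13}$$
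where $\bar e:=(RB)^{-1/2}\sum_r\sum_{i\in I_r}e_{r,i}$.

Write $E^{\mathsf T}u=g(u)\nu+\Xi(u)$. For a fixed unit vector $u$, the variable $g(u)$ is standard Gaussian. It is independent of $\Xi(u)$, whose covariance is $\operatorname{diag}(\nu)-\nu\nu^{\mathsf T}$.

The sets $I_r$ depend only on the variables $g(e_{r,i})$. Consequently, $\Xi(\bar e)$ has the same law as $\Xi(u)$. Moreover, $-g(\bar e)$ is a maximum of unit-norm linear forms in the variables $g(e_{r,i})$. It is therefore $1$-Lipschitz, and its mean is $L$.

Let $\mathcal G$ be the event that all of the following hold:

- $|g(\bar e)+L|\le Z$;
- $\|\Xi(\bar e)\|_1\le Z$ and $\|\Xi(v)\|_1\le Z$;
- $\|E^{\mathsf T}u\|_1\le Z$ whenever $u$ is $e_0$, $f_0$, some $e_{r,i}$, a padding atom, or some $v_r-v/\sqrt R$.

The last list contains at most $N$ vectors, each of norm at most one and orthogonal to $v$. Section 3.2 gives
$$\mathbb P[\mathcal G]\ge1-\frac{N+4}{N^2}\ge1-\frac2N.$$
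The event $\mathcal G$ depends only on $\Xi(v)$ and $(I-vv^{\mathsf T})E$, so it is independent of $g(v)$.

On $\mathcal G\cap\{|g(v)-a|\le Z\}$, equation (13) yields
$$\|Y^{\mathsf T}Qv-(x+b\nu)\|_1\le3Z.\tag{14}$$

**Step 6: the incorrect decision.** On the same event, consider the metrics at the next iteration as $M\to\infty$.

By (9) and (14), the metric of $v$ is at most $D+3Z$. The limiting metrics of $\ell^\pm$ are at most $D+Z$. Those of the padding atoms are at most $Z$.

For an unselected pool atom, (13) gives
$$\sqrt{A+2}\,Q\phi_{r,i}=\frac{\theta v}{\sqrt R}+\sqrt A\,e_{r,i}+\theta\Big(v_r-\frac v{\sqrt R}\Big)-\frac{\sqrt A}{A+B}\sum_{i'\in I_r}e_{r,i'}.$$
The last three terms are orthogonal to the signal and contribute at most $3Z$ to the metric. For the first term,
$$\|\theta Y^{\mathsf T}v\|_1\le\|x\|_1+\theta(a+2Z)\le D+2b+2Z\le2D+2Z.$$
Since $\sqrt{R(A+2)}>3$, the metric of this pool atom is at most $D+4Z$.

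Finally, (9), (11), (12) and (14) show that the limiting metric of $\phi_0$ is at least
$$\lambda\|x+b\nu+y\|_1-4Z\ge\lambda(D+\Lambda)-4Z=D+5Z.$$

Thus, for almost every realization in the event, SOMP selects $\phi_0$ at iteration $R(B+2)$ once $M$ is large enough. By Fatou's lemma, the lower limit of the probability of this selection is at least $(1-2/N)\,\mathbb P[|g-a|\le Z]$. A sufficiently large finite $M$ gives the stated bound. ∎

### A.3 Proofs of Theorem 2 and Corollaries 1 and 2

*Theorem 2(a).* The inequalities $(N/s)^s\le\mathcal C_s\le(eN/s)^s$ give $H\sim s\log(N/s)$. Hence $\log N=o(H)$ and $Z=o(\sqrt H)$. Choose
$$B=\lfloor s^{1/3}\rfloor,\qquad R=\left\lfloor\frac s{B+2}\right\rfloor,\qquad J=\left\lfloor\frac{N-3}R\right\rfloor-2.$$
For each fixed $\theta$, these integers eventually satisfy the conditions of Lemma 1. We also have $R(B+2)\le s$, $RB\sim s$ and $J/B\sim N/s$.

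Take $B$ disjoint groups of $\lfloor J/B\rfloor$ Gaussian variables and retain the maximum of each. This shows that $\mu_{B,J}$ is at least the expected maximum of $\lfloor J/B\rfloor$ standard Gaussian variables, which is $(1-o(1))\sqrt{2\log(N/s)}$. Thus
$$L\ge(1-o(1))\sqrt{2H}.\tag{15}$$

If $\rho<1$, take $a=0$ and $\theta=1/2$. Then $2b=L$, so $2\kappa b-9Z>\kappa\rho\sqrt{2H}$ eventually. Lemma 1 gives $P_{\rm fail}\to1$, since $Z\to\infty$.

If $\rho\ge1$, fix $\rho'>\rho$ and take
$$a=\frac12\left(\rho'-\frac1{\rho'}\right)\sqrt{2H},\qquad\theta=\frac{\rho'^2}{1+\rho'^2}.$$
By (15),
$$\frac{2b}{\sqrt{2H}}\ge\frac{\rho'^2(\rho'-1/\rho')+2\rho'}{1+\rho'^2}-o(1)=\rho'-o(1).$$
Lemma 1 again provides the required margin. Since $Z\ge1$,
$$P_{\rm fail}\ge\frac{1-3/N}{\sqrt{2\pi}}\,e^{-(a+1)^2/2}=\exp\left[-\tfrac14(\rho'-1/\rho')^2H-o(H)\right].$$
Letting $\rho'$ decrease to $\rho$ sufficiently slowly proves (a).

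*Theorem 2(b).* Take $a=0$, $\theta=1/2$, $B=\lfloor N^{1/3}\rfloor$, $J=2B$ and $R=\lfloor(N-3)/(2B+2)\rfloor$.

Among $2B$ standard Gaussian variables, the sum of the $B$ largest differs from $\sum_i(g_i)_+$ by at most
$$\big|\#\{i:g_i>0\}-B\big|\,\max_i|g_i|.$$
By the Cauchy–Schwarz inequality, this quantity has expectation $O(\sqrt{B\log B})$. Hence $\mu_{B,2B}\to\sqrt{2/\pi}$. Since $RB\sim N/2$,
$$L\sim\sqrt{N/\pi}.\tag{16}$$
Here $Z=o(\sqrt N)$, so Lemma 1 proves (b). ∎

*Corollary 1.* Since $\kappa\to1$, the lower bounds in (2) follow from Theorem 2(a), applied with parameters slightly larger than $\rho$.

For $\rho>1$, the upper bound follows from Theorem 1(a), because $z=(\rho-o(1))\sqrt{2H}$ and $\log n=o(H)$. For $\rho=1$, it is trivial.

A bound with a power $c<1/2$ would imply $(\rho-1/\rho)^2/4\ge\rho^2/4-c$ for all $\rho\ge1$. This is false for large $\rho$. ∎

*Corollary 2.* Here $\|\sigma\|_1=\sqrt K$. In (a),
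$$z=\big(\xi-2+\sqrt{2/\pi}\big)\sqrt K\ge\left(1+\frac{\sqrt{2/\pi}}{\xi-2}\right)\sqrt{2H},$$
so Theorem 1(a) gives $P_{\rm fail}\to0$.

In (b), use the preceding choices of $B,J,R$, with $a=0$ and $\theta=1/2$. Estimates (15) and (16) do not depend on $\sigma$. In both regimes, $\kappa\to1$, $\log N=o(K)$ and $L\ge(\xi+10-o(1))\sqrt K$. Therefore, eventually,
$$2\kappa b-9Z\ge(\xi+1-o(1))\sqrt K>F+\xi\sqrt K.$$
Lemma 1 concludes the proof. ∎

### A.4 Proof of Theorem 3

**The instance.** Put $\beta:=\delta\sqrt N/2$ and $J:=\lfloor N/2\rfloor$. Let $e_0,\dots,e_N$ be orthonormal. The correct atoms are $e_1,\dots,e_N$, and the incorrect atom is
$$\phi_0:=\sum_{i=1}^Na_ie_i+\sqrt{1-\|a\|_2^2}\,e_0,\qquad a_i:=\begin{cases}\beta/J,&i\le J,\\[2pt] \dfrac{20}{23(N-J)},&i>J.\end{cases}$$
For large $N$, we have $\|a\|_2^2\le(\beta^2+1)/J\le\delta^2$. The full Gram matrix has eigenvalues $1$ and $1\pm\|a\|_2$, which proves the claim about the RICs.

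Let $K_0$ be the largest power of two not exceeding $K-2$. Let $h_1,\dots,h_J$ run cyclically through the rows of a Hadamard matrix of order $K_0$, scaled to have entries $\pm1/K_0$. Define the rows of $X$ by
$$X_i:=\begin{cases}\big(1,\,-1,\,(\tfrac73\beta-2)h_i,\,0,\dots,0\big),&1\le i\le J,\\[2pt] \big(-\tfrac{23}{10}\beta,\,0,\dots,0\big),&J<i\le N.\end{cases}$$
Their $\ell_1$ norms are $7\beta/3$ and $23\beta/10$, whose ratio is $70/69$.

**The uniform margin.** For every $T\subsetneq\mathcal S$,
$$\gamma_c(T)\ge\tfrac{23}{10}\beta,\qquad c_0(T)^{\mathsf T}=\sum_{i\in\mathcal S\setminus T}a_iX_i.$$
Let $u_1,u_2\in[0,1]$ be the fractions of unselected atoms in the two groups. The first two channels contribute
$$\beta\,(|u_1-2u_2|+u_1)\le2\beta$$
to $\gamma_i(T)$.

Each Hadamard row occurs at most $J/K_0+1$ times. Orthogonality and the Cauchy–Schwarz inequality give
$$\Big\|\sum_{i\le J,\ i\notin T}h_i\Big\|_1\le\sqrt{J(J/K_0+1)}.$$
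For large $N$, the other channels therefore contribute at most
$$\frac{7\beta}3\sqrt{\frac{\beta^2}{K_0}+\frac{\beta^2}J}\le\frac{7\beta}3\sqrt{\frac1{1200}+\frac1{1800}+o(1)}<\frac\beta{10}.$$
Thus $\gamma_i(T)\le21\beta/10$. Condition (3) holds with $\Gamma=23/21$ and $\gamma_0=23\beta/10$, which gives the margin $\beta/5=\delta\sqrt N/10$.

**The noisy run.** Let $g_i$ be the noise along $e_i$ in the first channel. As long as SOMP makes no error, the metrics of the unselected correct atoms do not change. They equal
$$\tfrac73\beta-1+|1+g_i|\quad(i\le J),\qquad\quad\big|g_i-\tfrac{23}{10}\beta\big|\quad(i>J).$$

Since $\beta^2/\log N\to\infty$, all metrics in the second group are below $7\beta/3$ with probability tending to one. On this event, a run without errors must reach
$$T^\circ:=\{i\le J:\ g_i\notin[-2,0]\}\subsetneq\mathcal S.$$
At $T^\circ$, every correct metric is at most $7\beta/3$.

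The metric of $\phi_0$ is at least minus the sum of its first two correlations. The entries $1$ and $-1$ of the rows $X_i$, $i\le J$, cancel in that sum. The metric is therefore at least
$$2\beta-\frac\beta J\sum_{i\le J}g_i\,\mathbb 1_{\{-2\le g_i\le0\}}-g',$$
where $g'$ is a centered Gaussian variable of variance at most one.

By the law of large numbers, this expression divided by $\beta$ converges in probability to
$$2+\frac{1-e^{-2}}{\sqrt{2\pi}}>2.34>\frac73.$$
With probability tending to one, SOMP therefore selects $\phi_0$ at $T^\circ$ if it has not done so earlier. ∎

### A.5 Making the examples underdetermined

SOMP depends only on the projection of $Y$ onto the span of the atoms, so we may first assume that $m\le n$. In $m'$ new orthogonal dimensions, append as incorrect atoms the $m'+1$ unit vectors of a regular simplex. The resulting matrix has more columns than rows.

The new atoms have zero noiseless correlations, so the margin is unchanged. The run is also unchanged until one of them is selected, so $P_{\rm fail}$ cannot decrease.

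For Section 5, take $m'=2$. For Theorem 3, take $m'\ge N/\delta$. Distinct simplex vectors have inner product $-1/m'$, so the RICs of order at most $N+1$ remain at most $\delta$.
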